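\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\calc{\mathcal C}
\def\calf{\mathcal F}
\def\calg{\mathcal G}
\def\calh{\mathcal H}
\def\calo{\mathcal O}
\DeclareMathOperator{\dive}{div}

\title{A converse to the stochastic maximum principle for SPDEs\\
with sufficiently rich finite dimensional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract.}
We prove that the stochastic maximum principle for a semilinear heat equation is sufficient for optimality, with no convexity in the state, when finitely many Brownian motions excite sufficiently many low modes. The control may act on all the modes. The coefficients are of Nemytskii type with bounded Lipschitz derivatives, the Hamiltonian grows quadratically away from its minimum in the control, and the control enters the diffusion with a small Lipschitz constant. Under these assumptions the optimal control exists and is unique, and the value function is $C^{1,1}$ in the state. In space dimension at most three, if the diffusion is not controlled, an arbitrarily weak additive noise is enough.

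\section{Introduction}

Necessary conditions for the optimal control of stochastic PDEs are by now well understood. The maximum principle of S. Peng \cite{Peng} was extended to parabolic equations with Nemytskii coefficients and a finite dimensional Wiener process by Fuhrman, Hu and Tessitore \cite{FHT1,FHT2}; see also \cite{DuMe,LuZh,StWe1}. These results start from an optimal control, whose existence is assumed. To solve a control problem with them one needs to know that the conditions have a solution and that a solution is optimal.

The classical sufficient condition asks for convexity of the Hamiltonian and of the final cost \cite{YoZh}, which seldom holds for a nonlinear equation. Verification theorems such as the one in \cite{StWe2} require information on the value function. In finite dimensions a nondegenerate, uncontrolled noise can replace convexity in the state, by Delarue's theorem on forward-backward equations \cite{De1}. The infinite dimensional results of this kind that we know need a noise which makes the transition semigroup smoothing (\cite[Chapter 4]{FGS}, \cite{De2}), or a control confined to the directions of the noise \cite{FuTe} or to directions of partial smoothing \cite{GoMa}. They do not cover a control acting on all the modes of an equation driven by finitely many Brownian motions. For such equations de Feo, \'Swi\k{e}ch and Wessels \cite{dFSW} obtain a $C^{1,1}$ value function and an optimal feedback, either under convexity assumptions in the state or when the control is sufficiently expensive. Their argument draws no benefit from the noise.

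We show that finitely many Brownian motions can replace convexity in the state. A model problem is
$$
dX_t=[\Delta X_t+b(X_t)+u_t]\,dt+a\sum_{j=1}^m e_j\,d\beta^j_t,\qquad
J(u)=\E\int_0^T\!\!\int_\calo[l(X_t)+\kappa u_t^2]\,dx\,dt+\E\int_\calo h(X_T)\,dx,
$$
where $|u_t(x)|\le1$, the real functions $b,l,h$ have bounded Lipschitz derivatives, and $e_j$ are the Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_j$. Given any $T,\kappa>0$, there is a constant $C$, independent of $a$ and $m$, with the following property. If $\lambda_{m+1}\ge C(1+a^{-2})$, then exactly one control satisfies the maximum principle, and it is the unique optimal control. The constant is also independent of $T$ if $\sup b'<\lambda_1$.

The general result is Theorem \ref{main}. It allows multiplicative Nemytskii noise and a control in the diffusion. It also gives the $C^{1,1}$ regularity of the value function, and it bounds the suboptimality of any control by the amount by which that control violates the maximum principle. Besides the condition on the noise, there are two main restrictions compared with \cite{FHT1}: the Hamiltonian must grow quadratically away from its minimum in the control, and the control must act weakly on the diffusion. None of these three conditions can be dropped (Example \ref{ex-sharp}). For a convex control set and a Hamiltonian convex in the control, we deduce that damped successive approximations converge geometrically to the optimum from any starting point. For comparison, in finite dimensions global optimality of the limit is obtained under convexity in the state in \cite{KSS}, and for feedback controls with nondegenerate noise in \cite{ZhLu}.

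The proof follows the scheme of \cite{De1}: we solve the problem on short intervals, backward in time, and keep the Lipschitz constant of the gradient of the value function under control. The decisive step is Proposition \ref{key}, which says that a suitable bound on this constant is reproduced after each interval. We compare two optimal trajectories, removing the low modes of their difference by a Girsanov shift and leaving the high modes to the Laplacian. This division of labour is borrowed from the ergodic theory of degenerate SPDEs (see \cite{HaMa} and the references there), and the shift is of the kind used by Bismut \cite{Bis}. Here the optimal drift depends on the gradient being estimated. The argument closes because a Lipschitz constant $L$ requires a shift whose cost is only of order $\sqrt L$. A further difficulty, pointed out in \cite{FHT1}, is that multiplication by the martingale integrand of the adjoint process is unbounded on $L^2$. It is handled in Proposition \ref{hardy}, with constants that do not depend on the number of Brownian motions.

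\section{Formulation of the optimal control problem}

Let $\calo\subset\R^n$ be open and bounded and let $H=L^2(\calo)$. We write $\|\cdot\|$ and $\<\cdot,\cdot\>$ for the $L^2$ norm and scalar product, also for vector valued functions, and $|\cdot|$ for the Euclidean norm. The Laplacian has Dirichlet boundary conditions, and $(e_j)$ is an orthonormal basis with $-\Delta e_j=\lambda_je_j$, $0<\lambda_1\le\lambda_2\le\dots$ For $X\in H$ the function $x\mapsto b(x,X(x),u)$ is denoted by $b(X,u)$, and similarly for the other coefficients. The state equation and the cost are
\begin{equation}\label{state}
dX_t=[\Delta X_t+b(X_t,u_t)]\,dt+\sigma(X_t,u_t)\cdot d\beta_t,
\end{equation}
$$
J(u)=\E\int_0^T\!\!\int_\calo l(X_t,u_t)\,dx\,dt+\E\,\Phi(X_T),
$$
with $X_0=x_0\in H$. The value function $V(t,z)$ is the infimum of the cost for the same problem on $[t,T]$ with $X_t=z\in H$.

\begin{hypothesis}\label{h-coeff}
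There are constants $K\ge1$ and $k,\epsilon,L_0\ge0$ such that the following holds.
\begin{enumerate}
\item $\beta$ is an $\R^m$-valued Wiener process, and $(\calf_t)$ is the completed filtration it generates. $(U,d)$ is a bounded, complete, separable metric space. A control is a progressive process with values in $U$. Controls that agree $dt\otimes d\P$-a.e. are identified.

\item The functions $b,l:\calo\times\R\times U\to\R$ and $\sigma=(\sigma_1,\dots,\sigma_m):\calo\times\R\times U\to\R^m$ are measurable, and $\sigma$, $b(\cdot,0,\cdot)$, $l(\cdot,0,\cdot)$ are bounded. They are differentiable in the second variable $y$, with derivatives $b',l',\sigma'$. The functions $b',l'$ are bounded by $K$ and $K$-Lipschitz in $y$. The function $\sigma'$ is bounded by $k$ and $k$-Lipschitz in $y$.

\item There is a measurable $\varrho:\calo\times U\times U\to[0,\infty)$ such that, for all $u,v\in U$, we have $\|\varrho(\cdot,u,v)\|\le d(u,v)$ and, for a.e. $x$ and all $y$,
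$$
|\varphi(x,y,u)-\varphi(x,y,v)|\le
\begin{cases}
K\varrho(x,u,v)&\text{for }\varphi=b,\,b',\,l',\\
\epsilon\,\varrho(x,u,v)&\text{for }\varphi=\sigma,\,\sigma'.
\end{cases}
$$

\item $\Phi:H\to\R$ is Fr\'echet differentiable, $D\Phi:H\to H$ is $L_0$-Lipschitz, and $|D\Phi(X)|\le K$ a.e. in $\calo$ for every $X\in H$.
\end{enumerate}
\end{hypothesis}

The last condition covers $\Phi(X)=\int_\calo h(x,X(x))\,dx$ with $h'$ bounded and Lipschitz. The adjoint processes $(p,q)$ of a control $u$ solve
\begin{equation}\label{adjoint}
-dp_t=[\Delta p_t+b'(X_t,u_t)p_t+\sigma'(X_t,u_t)\cdot q_t+l'(X_t,u_t)]\,dt-q_t\cdot d\beta_t
\end{equation}
with $p_T=D\Phi(X_T)$.

All equations hold in $H^{-1}(\calo)$. A solution is an adapted process in $L^2(\Omega;C([0,T];H))\cap L^2(\Omega\times[0,T];H^1_0(\calo))$, and the integrands of the stochastic integrals belong to $L^2(\Omega\times[0,T];H^m)$. It is standard that (\ref{state}) and (\ref{adjoint}) have unique solutions for square integrable initial and terminal data, and that these are also the mild solutions; see \cite{LiRo,Ben,HuPe}.

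We use It\^o's formula in the following form \cite{Kry}. Let the components of $Y=(Y^1,Y^2)$ solve $dY^i=(\dive S^i+F^i)\,dt+G^i\cdot d\beta$ with square integrable $S^i,F^i,G^i$, and let $f\in C^2(\R^2)$ have bounded second derivatives and $\nabla f(0)=0$. Then the differential of $\int_\calo f(Y_t(x))\,dx$ is given by the pointwise It\^o rule, with the divergence terms integrated by parts.

Set $\bar b=\sup b'$ and
$$
\psi_t=Ke^{(T-t)(\Delta+\bar b)}1+K\int_0^{T-t}e^{s(\Delta+\bar b)}1\,ds .
$$
Thus $\psi\ge0$, $\psi_T=K$ and $-\partial_t\psi=\Delta\psi+\bar b\psi+K$. We fix a constant $M$ with $\psi\le M$. One can always take $M=K(1+T)e^{KT}$. If $\bar b<\lambda_1$, then $M$ can be chosen independently of $T$, because $\|e^{s\Delta}1\|_{L^\infty}\le c_\calo e^{-\lambda_1s}$.

For $v\in U$, $X,p\in H$ and $q\in H^m$ the Hamiltonian is
$$
\calh(v,X,p,q)=\int_\calo[\,l(X,v)+b(X,v)\,p+\sigma(X,v)\cdot q\,]\,dx .
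$$

\begin{hypothesis}\label{h-min}
There is $\kappa>0$ such that, for all $X,p\in H$ with $|p|\le M$ and all $q\in H^m$, some point $\alpha=\alpha(X,p,q)\in U$ satisfies
$$
\calh(v,X,p,q)\ge\calh(\alpha,X,p,q)+\kappa\,d(v,\alpha)^2,\qquad v\in U.
$$
\end{hypothesis}

\begin{hypothesis}\label{h-noise}
There are $a,\lambda>0$ such that, for all $X\in H$ and $v\in U$,
$$
\|f\|^2\le\frac1{a^2}\sum_{j=1}^m\<\sigma_j(X,v),f\>^2+\frac1\lambda\|\nabla f\|^2,\qquad f\in H_0^1(\calo).
$$
\end{hypothesis}

Hypothesis \ref{h-min} holds for equations affine in the control with a quadratic control cost (Example \ref{ex-controls}). Hypothesis \ref{h-noise} says that the noise has strength $a$ on the modes below $\lambda$. Inequalities of this form are familiar from the theory of determining functionals, see \cite{AzTi}. If $\sigma_j=ae_j$ for $j\le m_0$, it holds with $\lambda=\lambda_{m_0+1}$, whatever the remaining $\sigma_j$ are. We set
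$$
\mu=1+L_0+k^2+a^{-2}.
$$

\begin{definition}
The gap of a control $u$, with state $X$ and adjoint processes $(p,q)$, is
$$
\calg(u)=\E\int_0^T\Big[\calh(u_t,X_t,p_t,q_t)-\inf_{v\in U}\calh(v,X_t,p_t,q_t)\Big]\,dt .
$$
The control is extremal if $\calg(u)=0$, that is, if $u_t$ minimizes the Hamiltonian $\P$-a.s. for a.e. $t$.
\end{definition}

\section{The adjoint processes}

In Sections 3--5 the three hypotheses are in force. We take a parameter $\theta\in(0,1)$, put $L=\theta^{-2}\mu$ and $\tau=\theta/L$, and assume
\begin{equation}\label{standing}
\lambda\ge\theta^{-4}\mu,\qquad \epsilon^2\le\tau .
\end{equation}
Then $L\ge\max(1,L_0)$ and
\begin{equation}\label{small}
\tau L=\theta,\qquad \tau(1+k^2)\le\theta,\qquad \frac1{\lambda\tau}\le\theta,\qquad
\frac1{a^2\tau}\le\theta L^2,\qquad 1\le\theta L^2 .
\end{equation}
The letter $C$ denotes constants that depend only on $K,M,\kappa$ and the measure $|\calo|$. In particular they do not depend on $\theta$, $\mu$ or $m$. Finitely many times we shall require $\theta$ to be small in terms of such a constant.

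Throughout these sections $I=[t_0,t_1]\subset[0,T]$ has length at most $\tau$, and
$$
\|F\|_I^2=\E\int_I\|F_t\|^2\,dt,\qquad d_I(u,v)^2=\E\int_Id(u_t,v_t)^2\,dt .
$$
A \emph{system} on $I$ is a quadruple $(X,u,p,q)$ in which $u$ is a control, $X$ and $(p,q)$ solve (\ref{state}) and (\ref{adjoint}) on $I$, and $|p_{t_1}|\le\psi_{t_1}$. In this section a system is fixed.

\begin{proposition}\label{bound}
Almost surely, $|p_t|\le\psi_t\le M$ for all $t\in I$.
\end{proposition}

\begin{proof}
The process $w=\pm p-\psi$ satisfies $w_{t_1}\le0$ and
$$
-dw=\big[\Delta w+b'w\pm\sigma'\cdot q+\{(b'-\bar b)\psi\pm l'-K\}\big]\,dt\mp q\cdot d\beta .
$$
The term in braces is nonpositive. Apply It\^o's formula to the functions $f_j$ with $f_j(0)=f_j'(0)=0$ and $f_j''(y)=2\min(jy^+,1)$, and let $j\to\infty$. This gives
$$
\E\|w_t^+\|^2+\E\int_t^{t_1}\!\!\int_\calo1_{\{w>0\}}|q|^2\,dx\,ds
\le2\,\E\int_t^{t_1}\!\!\int_\calo w^+(Kw^++k|q|)\,dx\,ds .
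$$
Hence $\E\|w_t^+\|^2\le(2K+k^2)\int_t^{t_1}\E\|w_s^+\|^2ds$, and $w^+=0$ by Gronwall's lemma.
\end{proof}

This proof does not use the length of $I$. So every control on $[0,T]$, with its state and adjoint processes, restricts to a system on $I$.

The next estimate is a weighted analogue of the BMO bound for the martingale part of a bounded solution of a backward equation. It takes the place of the $L^4$ estimates of \cite{FHT1}. Below, $S,F,B,G$ are progressive and square integrable, and $B$ is also bounded.

\begin{proposition}\label{hardy}
If $dZ=(\dive S+F+B\cdot q)\,dt+G\cdot d\beta$ on $I$, then
$$
\|Zq\|_I^2\le C\Big(\sup_{t\in I}\E\|Z_t\|^2+\|\nabla Z\|_I^2+\|S\|_I^2+\tau\|F\|_I^2+\|B\|_I^2+\|G\|_I^2\Big).
$$
\end{proposition}

\begin{proof}
For $R>0$ let $\phi(y)=y^2/(1+y^2/R^2)$. This function is bounded, $|\phi'(y)|\le2\sqrt{\phi(y)}\le2|y|$ and $|\phi''|\le2$. Since $|p|\le M$, It\^o's formula applies to $\int_\calo p^2\phi(Z)\,dx$. With $\phi,\phi',\phi''$ evaluated at $Z$, it reads
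$$
\E\int_\calo p^2\phi\,dx\,\Big|_{t_0}^{t_1}=\E\int_I\int_\calo\big[\phi\,(|q|^2+2|\nabla p|^2)+\Sigma\big]\,dx\,dt,
$$
where
\begin{align*}
\Sigma={}&2p\phi'\,\nabla p\cdot(\nabla Z-S)-p^2\phi''\,\nabla Z\cdot S-2p\phi\,(b'p+\sigma'\cdot q+l')\\
&+p^2\phi'\,(F+B\cdot q)+\tfrac12p^2\phi''|G|^2+2p\phi'\,q\cdot G .
\end{align*}
Every occurrence of $q$ or $\nabla p$ in $\Sigma$ carries a factor bounded by a multiple of $\sqrt\phi$. Young's inequality therefore gives
$$
|\Sigma|\le\phi\,(\tfrac12|q|^2+2|\nabla p|^2)
+C\big(|\nabla Z|^2+|S|^2+\tau F^2+|B|^2+|G|^2+(1+k^2+\tau^{-1})Z^2\big).
$$
By (\ref{small}), $(1+k^2+\tau^{-1})\|Z\|_I^2\le2\sup_I\E\|Z_t\|^2$. The left side of It\^o's formula is at most $M^2\E\|Z_{t_1}\|^2$. So $\E\int_I\int_\calo\phi|q|^2\,dx\,dt$ obeys the stated bound, and we let $R\to\infty$.
\end{proof}

We introduce the norm
$$
[Z]^2=\sup_{t\in I}\E\|Z_t\|^2+\|\nabla Z\|_I^2+\|Zq\|_I^2 ,
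$$
and note that $\|Z\|_I^2\le\tau[Z]^2$.

\begin{proposition}\label{linear}
\begin{enumerate}
\item[(a)] If $dZ=(\Delta Z+\dive S+F)\,dt+G\cdot d\beta$ on $I$, then
$$
[Z]^2\le C\big(\E\|Z_{t_0}\|^2+\|S\|_I^2+\tau\|F\|_I^2+\|G\|_I^2\big).
$$
\item[(b)] If $-d\pi=(\Delta\pi+F+B\cdot q)\,dt-\chi\cdot d\beta$ on $I$, then
$$
[\pi]^2+\|\chi\|_I^2\le C\big(\E\|\pi_{t_1}\|^2+\tau\|F\|_I^2+\|B\|_I^2\big).
$$
\end{enumerate}
\end{proposition}

\begin{proof}
(a) It\^o's formula for $\|Z\|^2$, Young's inequality and $\|Z\|_I^2\le\tau\sup_I\E\|Z_t\|^2$ bound the first two terms of $[Z]^2$. Proposition \ref{hardy}, with $S+\nabla Z$ in place of $S$, bounds the third.

(b) Let $Q$ be the bracket on the right side, and let $\mathcal E=\sup_I\E\|\pi_t\|^2+\|\nabla\pi\|_I^2+\|\chi\|_I^2<\infty$. It\^o's formula for $\|\pi\|^2$ gives in the same way $\mathcal E\le C(Q+\|B\|_I\|\pi q\|_I)$. Proposition \ref{hardy} gives $\|\pi q\|_I^2\le C(\mathcal E+Q)$. We conclude by Young's inequality.
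\end{proof}

\section{Variations of the solution and of the cost}

We begin with the minimizer of the Hamiltonian, which is unique by Hypothesis \ref{h-min}.

\begin{proposition}\label{alpha}
Let $\alpha=\alpha(X,p,q)$ and $\tilde\alpha=\alpha(X+Z,p+\pi,q+\chi)$, where $|p|\le M$ and $|p+\pi|\le M$. Then
$$
d(\alpha,\tilde\alpha)\le C\big(\|Z\|+\|\pi\|+\epsilon\|\chi\|+\epsilon\|\min(|Z|,2)\,q\|\big).
$$
In particular the map $\alpha$ is continuous.
\end{proposition}

\begin{proof}
For $\varphi=l,b,\sigma$ put $\hat\varphi(X)=\varphi(X,\tilde\alpha)-\varphi(X,\alpha)$, and let $\tilde X=X+Z$. Adding the inequalities of Hypothesis \ref{h-min} at the two points, we obtain
\begin{align*}
2\kappa\,d(\alpha,\tilde\alpha)^2\le\int_\calo\Big\{&\hat l(X)-\hat l(\tilde X)+p\,[\hat b(X)-\hat b(\tilde X)]-\pi\,\hat b(\tilde X)\\
&+q\cdot[\hat\sigma(X)-\hat\sigma(\tilde X)]-\chi\cdot\hat\sigma(\tilde X)\Big\}\,dx .
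\end{align*}
By Hypothesis \ref{h-coeff}(3) the integrand is at most
$$
\varrho(\cdot,\alpha,\tilde\alpha)\,\big\{K(1+M)|Z|+K|\pi|+\epsilon\min(|Z|,2)|q|+\epsilon|\chi|\big\}.
$$
The estimate follows from the Cauchy--Schwarz inequality, and continuity by dominated convergence.
\end{proof}

We now compare a system $(X,u,p,q)$ on $I$ with a second one, driven by a shifted noise. Let $g$ be a progressive $\R^m$-valued process with
\begin{equation}\label{g-small}
\tau|g_t|^2\le\theta .
\end{equation}
Let $\tilde u$ be a control, and let $\tilde X$ and $(\tilde p,\tilde q)$ solve (\ref{state}) and (\ref{adjoint}) on $I$ with control $\tilde u$ and with $d\beta_t$ replaced by $d\beta_t-g_t\,dt$. Assume $|\tilde p|\le M$. We write
$$
Z=\tilde X-X,\qquad\pi=\tilde p-p,\qquad\chi=\tilde q-q,\qquad\delta=d_I(u,\tilde u),
$$
and $\alpha_t=\alpha(X_t,p_t,q_t)$, $\tilde\alpha_t=\alpha(\tilde X_t,\tilde p_t,\tilde q_t)$. The norm $[\,\cdot\,]$ is formed with $q$. The leading part of $Z$ is the solution of
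\begin{equation}\label{zeta}
\partial_t\zeta=\Delta\zeta-\sigma(X,u)\cdot g,\qquad\zeta_{t_0}=Z_{t_0}.
\end{equation}

\begin{proposition}\label{compare}
For $\theta$ small,
\begin{equation}\label{forward}
[Z-\zeta]^2\le C(\theta[\zeta]^2+\tau\delta^2).
\end{equation}
Suppose also that $\|\pi_{t_1}\|\le L\|Z_{t_1}\|+\|\eta\|$ for some $\eta\in L^2(\Omega;H)$, and set
$$
\Gamma=L^2\,\E\|\zeta_{t_1}\|^2+\theta L^2[\zeta]^2+\E\int_I|g_t|^2dt+\E\|\eta\|^2 .
$$
Then
\begin{equation}\label{contract}
d_I(\alpha,\tilde\alpha)^2+\tau[\pi]^2\le C(\tau\Gamma+\theta^2\delta^2).
\end{equation}
If moreover $\tilde u=\tilde\alpha$, then
\begin{equation}\label{stable}
\delta^2+\tau[\pi]^2\le C\big(\tau\Gamma+d_I(u,\alpha)^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\varrho_t=\varrho(\cdot,u_t,\tilde u_t)$, so that $\|\varrho\|_I\le\delta$. A coefficient with a tilde is evaluated at $(\tilde X,\tilde u)$, and one without at $(X,u)$.

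The process $Z-\zeta$ starts from zero and solves the equation of Proposition \ref{linear}(a) with $S=0$, $G=\tilde\sigma-\sigma$ and $F=\tilde b-b-G\cdot g$. We have $|G|\le k|Z|+\epsilon\varrho$ and $|\tilde b-b|\le K(|Z|+\varrho)$. By (\ref{standing}), (\ref{small}) and (\ref{g-small}),
$$
[Z-\zeta]^2\le C(\tau\|F\|_I^2+\|G\|_I^2)\le C(\theta[Z]^2+\tau\delta^2).
$$
All these norms are finite by Proposition \ref{linear}(a). Since $[Z]\le[\zeta]+[Z-\zeta]$, we obtain (\ref{forward}) for small $\theta$.

The pair $(\pi,\chi)$ solves the equation of Proposition \ref{linear}(b) with
$$
F=\tilde b'\pi+(\tilde b'-b')p+\tilde l'-l'+(\tilde\sigma'+g)\cdot\chi,\qquad B=\tilde\sigma'-\sigma'+g .
$$
The process $B$ is bounded, and
$$
|F|\le C(|\pi|+|Z|+\varrho)+(k+|g|)|\chi|,\qquad|B|\le k|Z|+\epsilon\varrho+|g| .
$$
The contribution of $\pi$ and $\chi$ to $\tau\|F\|_I^2$ is at most $C\theta([\pi]^2+\|\chi\|_I^2)$, and can be absorbed. Hence
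$$
[\pi]^2+\|\chi\|_I^2\le C\Big(\E\|\pi_{t_1}\|^2+[Z]^2+\tau\delta^2+\E\int_I|g_t|^2dt\Big).
$$
By (\ref{forward}) and $\theta L^2\ge1$, both $\E\|\pi_{t_1}\|^2$ and $[Z]^2$ are at most $C(\Gamma+L^2\tau\delta^2)$. So the same bound holds for $[\pi]^2+\|\chi\|_I^2$. Proposition \ref{alpha} and $\epsilon^2\le\tau$ give
$$
d_I(\alpha,\tilde\alpha)^2\le C\tau\big([Z]^2+[\pi]^2+\|\chi\|_I^2\big).
$$
As $\tau L=\theta$, this proves (\ref{contract}). If $\tilde u=\tilde\alpha$, then $\delta\le d_I(u,\alpha)+d_I(\alpha,\tilde\alpha)$, and (\ref{stable}) follows for small $\theta$.
\end{proof}

When $g=0$, Proposition \ref{linear}(a) gives $[\zeta]^2\le C\,\E\|Z_{t_0}\|^2$. In that case
\begin{equation}\label{noshift}
[Z]^2\le C\big(\E\|Z_{t_0}\|^2+\tau\delta^2\big),\qquad\Gamma\le CL^2\,\E\|Z_{t_0}\|^2+\E\|\eta\|^2 .
\end{equation}
Neither the first of these bounds nor the next proposition involves $(\tilde p,\tilde q)$. We put
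$$
\calh_I(\tilde u,u)=\E\int_I\big[\calh(\tilde u_t,X_t,p_t,q_t)-\calh(u_t,X_t,p_t,q_t)\big]\,dt .
$$

\begin{proposition}\label{cost}
If $g=0$, then
$$
\E\int_I\int_\calo[\,l(\tilde X,\tilde u)-l(X,u)\,]\,dx\,dt+\E\<p_{t_1},Z_{t_1}\>
=\E\<p_{t_0},Z_{t_0}\>+\calh_I(\tilde u,u)+R,
$$
where $|R|\le C(\E\|Z_{t_0}\|^2+\tau\delta^2)$.
\end{proposition}

\begin{proof}
Let $\mathsf h=l+pb+q\cdot\sigma$. It\^o's formula for $\<p,Z\>$ gives the identity with
$$
R=\E\int_I\int_\calo\big[\mathsf h(\tilde X,\tilde u)-\mathsf h(X,\tilde u)-\mathsf h'(X,u)Z\big]\,dx\,dt .
$$
The integrand is bounded in absolute value by $(C+k|q|)Z^2+(C+\epsilon|q|)\varrho|Z|$. Therefore
$$
|R|\le C\|Z\|_I^2+k\|Z\|_I\|Zq\|_I+\delta\,(C\|Z\|_I+\epsilon\|Zq\|_I)\le C([Z]^2+\tau\delta^2),
$$
and we apply (\ref{noshift}).
\end{proof}

\section{The value function on a short interval}

\begin{definition}
$\calc_t$ is the set of Fr\'echet differentiable functions $\Psi:H\to\R$ such that $D\Psi$ is $L$-Lipschitz and $|D\Psi(z)|\le\psi_t$ for every $z\in H$.
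\end{definition}

Fix $\Psi\in\calc_{t_1}$. For $\xi\in L^2(\Omega,\calf_{t_0};H)$ and a control $u$, let $X$ solve (\ref{state}) on $I$ with $X_{t_0}=\xi$, and define
$$
J_I(\xi,u)=\E\int_I\int_\calo l(X,u)\,dx\,dt+\E\,\Psi(X_{t_1}),\qquad W(z)=\inf_uJ_I(z,u),\quad z\in H.
$$
Let $(X,u,p,q)$ be a system starting from $\xi$, and put $\eta=p_{t_1}-D\Psi(X_{t_1})$. For any other initial state $\tilde\xi$ and control $\tilde u$,
$$
|\Psi(\tilde X_{t_1})-\Psi(X_{t_1})-\<p_{t_1},Z_{t_1}\>|\le L\|Z_{t_1}\|^2+L^{-1}\|\eta\|^2 .
$$
So Proposition \ref{cost} and (\ref{noshift}) give
\begin{equation}\label{expand}
\begin{split}
\big|J_I(\tilde\xi,\tilde u)-J_I(\xi,u)-\E\<p_{t_0},\tilde\xi-\xi\>&-\calh_I(\tilde u,u)\big|\\
&\le C\big(L\,\E\|\tilde\xi-\xi\|^2+\theta\,d_I(u,\tilde u)^2+L^{-1}\E\|\eta\|^2\big).
\end{split}
\end{equation}
We call a system \emph{extremal} if $p_{t_1}=D\Psi(X_{t_1})$ and $u=\alpha(X,p,q)$.

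\begin{proposition}\label{short}
Let $\theta$ be small. For every $\xi$ there is a unique extremal system $(X^\xi,u^\xi,p^\xi,q^\xi)$ starting from $\xi$. The function $W$ is Fr\'echet differentiable, $DW$ is $CL$-Lipschitz, and $|DW|\le\psi_{t_0}$. Moreover
\begin{equation}\label{identify}
p^\xi_{t_0}=DW(\xi),\qquad J_I(\xi,u^\xi)=\E\,W(\xi),
\end{equation}
and for every control $v$
\begin{equation}\label{growth}
J_I(\xi,v)\ge J_I(\xi,u^\xi)+\frac\kappa2\,d_I(v,u^\xi)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Given $u$, solve (\ref{state}) from $\xi$, and then (\ref{adjoint}) with $p_{t_1}=D\Psi(X_{t_1})$. By Propositions \ref{bound} and \ref{alpha}, $\alpha(X,p,q)$ is a well defined control. By (\ref{contract}) with $\Gamma=0$, the map $u\mapsto\alpha(X,p,q)$ is a contraction for the complete metric $d_I$. Its fixed point gives the unique extremal system.

Hypothesis \ref{h-min} gives $\calh_I(v,u^\xi)\ge\kappa\,d_I(v,u^\xi)^2$. Hence (\ref{expand}), with $\tilde\xi=\xi$ and $\eta=0$, implies (\ref{growth}) for small $\theta$.

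Next take a second initial state $\tilde\xi$. From (\ref{stable}) and (\ref{noshift}),
\begin{equation}\label{lip0}
\E\|p^{\tilde\xi}_{t_0}-p^\xi_{t_0}\|^2\le CL^2\,\E\|\tilde\xi-\xi\|^2 .
\end{equation}
We also have
\begin{equation}\label{diff0}
\big|J_I(\tilde\xi,u^{\tilde\xi})-J_I(\xi,u^\xi)-\E\<p^\xi_{t_0},\tilde\xi-\xi\>\big|\le CL\,\E\|\tilde\xi-\xi\|^2 .
\end{equation}
Indeed, the lower bound is (\ref{expand}) with $\tilde u=u^{\tilde\xi}$, where $\calh_I$ again dominates the term with $\theta$. The upper bound is (\ref{expand}) with $\tilde u=u^\xi$, since $J_I(\tilde\xi,u^{\tilde\xi})\le J_I(\tilde\xi,u^\xi)$.

Let $\xi=z$ be deterministic. The whole construction can then be carried out in the filtration generated by $\beta_t-\beta_{t_0}$, $t\in I$. The result is also an extremal system for $(\calf_t)$. By uniqueness the extremal system is independent of $\calf_{t_0}$, and $p^z_{t_0}$ is deterministic. Now (\ref{growth}) and (\ref{diff0}) show that $DW(z)=p^z_{t_0}$. The bounds on $DW$ follow from (\ref{lip0}) and Proposition \ref{bound}.

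If $\xi$ takes finitely many values, its extremal system is obtained by pasting those of the values, and (\ref{identify}) follows by independence. The general case follows by approximation, using (\ref{lip0}) and (\ref{diff0}).
\end{proof}

The Lipschitz constant has grown from $L$ to $CL$, so Proposition \ref{short} cannot be iterated as it stands. We now use Hypothesis \ref{h-noise}, for the first and only time, to remove this loss.

\begin{proposition}\label{key}
If $\theta$ is small and $t_1-t_0=\tau$, then $W\in\calc_{t_0}$.
\end{proposition}

\begin{proof}
We must show that $\|DW(z+w)-DW(z)\|\le L\|w\|$ for $z,w\in H$. By subdividing the segment from $z$ to $z+w$ we may assume $\|w\|^2\le\theta a^2\tau$. Let $(X,u,p,q)$ be the extremal system starting from $z$, and write $\sigma_{jt}=\sigma_j(X_t,u_t)$.

\medskip
\emph{Step 1: the shift.} Put $f_t=\tau^{-1}e^{(t-t_0)\Delta}w$. By the Lax--Milgram lemma there is a unique $y_t\in H^1_0(\calo)$ with
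$$
a^{-2}\sum_{j=1}^m\<\sigma_{jt},y_t\>\,\sigma_{jt}-\lambda^{-1}\Delta y_t=f_t .
$$
It depends continuously on $(\sigma_t,f_t)\in H^m\times H$, so it is progressive. Define $g_{jt}=a^{-2}\<\sigma_{jt},y_t\>$ and $S_t=-\lambda^{-1}\nabla y_t$. Then
\begin{equation}\label{split}
f_t=\sigma_t\cdot g_t+\dive S_t,\qquad a^2|g_t|^2+\lambda\|S_t\|^2=\<f_t,y_t\> .
\end{equation}
Hypothesis \ref{h-noise} says that $\|y_t\|^2\le\<f_t,y_t\>$. Hence $\|y_t\|\le\|f_t\|$ and $\<f_t,y_t\>\le\|f_t\|^2\le\tau^{-2}\|w\|^2$. It follows that (\ref{g-small}) holds and, by (\ref{small}), that
\begin{equation}\label{gS}
\E\int_I|g_t|^2dt\le\frac{\|w\|^2}{a^2\tau}\le\theta L^2\|w\|^2,\qquad
\|S\|_I^2\le\frac{\|w\|^2}{\lambda\tau}\le\theta\|w\|^2 .
\end{equation}

\emph{Step 2: the second system.} Since $g$ is bounded, $\tilde\beta_t=\beta_t-\beta_{t_0}-\int_{t_0}^tg_s\,ds$ is an $(\calf_t)$-Wiener process on $I$ under a probability $\tilde\P$ equivalent to $\P$. Let $(\tilde X,\tilde u,\tilde p,\tilde q)$ be the extremal system starting from $z+w$, constructed under $\tilde\P$ with the noise $\tilde\beta$ and in the filtration of $\tilde\beta$. Its law does not depend on the choice of the Wiener process, so $\tilde p_{t_0}=DW(z+w)$. The relations $\tilde u=\alpha(\tilde X,\tilde p,\tilde q)$, $\tilde p_{t_1}=D\Psi(\tilde X_{t_1})$ and $|\tilde p|\le M$ also hold $\P$-a.s.

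Under $\P$ these processes are $(\calf_t)$-progressive and satisfy (\ref{state}) and (\ref{adjoint}) with $d\beta-g\,dt$ in place of $d\beta$. They have the required integrability under $\P$ as well. For $\tilde X$ this is the usual energy estimate, since the extra drift is bounded. For $(\tilde p,\tilde q)$, apply It\^o's formula to $\|\tilde p\|^2$ up to localizing stopping times $T_j$. As $\tilde p$ and $g$ are bounded, we get
$$
\E\int_{t_0}^{T_j}\big(2\|\nabla\tilde p\|^2+\|\tilde q\|^2\big)\,dt\le c+c\,\E\int_{t_0}^{T_j}\|\tilde q\|\,dt
$$
with $c$ independent of $j$. Thus $\|\nabla\tilde p\|_I+\|\tilde q\|_I<\infty$.

So (\ref{stable}) applies, with $\eta=0$ and $u=\alpha$. It gives
\begin{equation}\label{gradgap}
\|DW(z+w)-DW(z)\|^2=\|\pi_{t_0}\|^2\le C\,\Gamma .
\end{equation}

\emph{Step 3: the estimate of $\Gamma$.} By (\ref{split}), equation (\ref{zeta}) reads
$$
\partial_t\zeta=\Delta\zeta+\dive S-f,\qquad\zeta_{t_0}=w .
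$$
Since $\tau\|f\|_I^2\le\|w\|^2$, Proposition \ref{linear}(a) gives $[\zeta]^2\le C\|w\|^2$. Moreover $\zeta_t=(t_1-t)f_t+\zeta^1_t$, where
$$
\partial_t\zeta^1=\Delta\zeta^1+\dive S,\qquad\zeta^1_{t_0}=0 .
$$
The first summand vanishes at $t_1$. Hence $\E\|\zeta_{t_1}\|^2\le[\zeta^1]^2\le C\|S\|_I^2\le C\theta\|w\|^2$. Together with (\ref{gS}), these bounds yield $\Gamma\le C\theta L^2\|w\|^2$. For small $\theta$ the right side of (\ref{gradgap}) is therefore at most $L^2\|w\|^2$.
\end{proof}

\section{The converse of the Maximum Principle}

\begin{theorem}\label{main}
Assume Hypotheses \ref{h-coeff}, \ref{h-min} and \ref{h-noise}, and let $\mu=1+L_0+k^2+a^{-2}$. There is a constant $C_*\ge1$, depending only on $K,M,\kappa$ and $|\calo|$, such that if
\begin{equation}\label{threshold}
\lambda\ge C_*\mu,\qquad C_*\mu\,\epsilon^2\le1,
\end{equation}
then the following holds for every $x_0\in H$.
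\begin{enumerate}
\item[(i)] There is a unique optimal control $\bar u$. A control is optimal if and only if it is extremal.
\item[(ii)] With $C_T=C_*e^{C_*\mu T}$, every control $u$ satisfies
$$
C_T^{-1}\,\E\int_0^Td(u_t,\bar u_t)^2\,dt\le J(u)-J(\bar u)\le C_T\,\calg(u).
$$
\item[(iii)] For every $t\in[0,T]$ the function $V(t,\cdot)$ is Fr\'echet differentiable on $H$, and its gradient is $C_*\mu$-Lipschitz. The state and adjoint process of $\bar u$ satisfy $\bar p_t=DV(t,\bar X_t)$, $\P$-a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta$ so small that all the previous propositions hold. It depends only on $K,M,\kappa,|\calo|$, so from now on $C$ may depend on $\theta$. If $C_*\ge\theta^{-4}$, then (\ref{threshold}) implies (\ref{standing}).

Choose $0=s_0<s_1<\dots<s_N=T$ with $s_1\le\tau$ and $s_{i+1}-s_i=\tau$ for $i\ge1$, and let $I_i=[s_i,s_{i+1}]$. Then $N\le1+\theta^{-3}\mu T$. Put $V_N=\Phi\in\calc_T$. Going backward, let $V_i$ be the function $W$ associated with $I=I_i$ and $\Psi=V_{i+1}$. By Proposition \ref{key}, $V_i\in\calc_{s_i}$ for all $i\ge1$. So Proposition \ref{short} applies on every $I_i$.

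Starting from $x_0$, concatenate the extremal systems on $I_0,\dots,I_{N-1}$, and call the result $(\bar X,\bar u,\bar p,\bar q)$. By (\ref{identify}) the two definitions of $\bar p_{s_i}$ agree, both being $DV_i(\bar X_{s_i})$. Thus $(\bar p,\bar q)$ are the adjoint processes of $\bar u$, and $\bar u$ is extremal.

Let $u$ be any control, with state $X$ and adjoint processes $(p,q)$. Let $u^i$ be the control of the extremal system on $I_i$ that starts from $X_{s_i}$. By (\ref{identify}) and (\ref{growth}),
$$
J(u)-V_0(x_0)=\sum_{i=0}^{N-1}r_i,\qquad
r_i:=J_{I_i}(X_{s_i},u)-J_{I_i}(X_{s_i},u^i)\ge\frac\kappa2\,d_{I_i}(u,u^i)^2 .
$$
All the $r_i$ vanish for $u=\bar u$. Hence $\bar u$ is optimal and $J(\bar u)=V_0(x_0)$.

\medskip
\emph{The first inequality in (ii).} Put $z_i=\tau^{-1}\E\|X_{s_i}-\bar X_{s_i}\|^2$, so that $z_0=0$. Applying (\ref{stable}) and (\ref{noshift}) to the two extremal systems on $I_i$ gives $d_{I_i}(u^i,\bar u)^2\le Cz_i$. Therefore $d_{I_i}(u,\bar u)^2\le C(r_i+z_i)$. By (\ref{noshift}) again, $z_{i+1}\le C(r_i+z_i)$. Induction on $i$ gives
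$$
\sum_id_{I_i}(u,\bar u)^2\le NC^{N+1}\sum_ir_i .
$$

\emph{The second inequality in (ii).} Let $\calg_i$ be the contribution of $I_i$ to $\calg(u)$, and put
$$
\eta_i=p_{s_i}-DV_i(X_{s_i}),\qquad\omega_i=\tau\,\E\|\eta_i\|^2 ,
$$
so that $\omega_N=0$. On $I_i$ compare the system $(X,u,p,q)$ with the extremal system starting from $X_{s_i}$. In the notation of Proposition \ref{compare} we have $g=0$, $\zeta=0$, $\eta=\eta_{i+1}$ and $\pi_{s_i}=-\eta_i$. Also $d_{I_i}(u,\alpha)^2\le\calg_i/\kappa$ by Hypothesis \ref{h-min}. So (\ref{stable}) gives
$$
d_{I_i}(u,u^i)^2+\omega_i\le C(\omega_{i+1}+\calg_i).
$$
Since $\calh_{I_i}(u^i,u)\ge-\calg_i$, the expansion (\ref{expand}) gives
$$
r_i\le\calg_i+C\big(d_{I_i}(u,u^i)^2+\omega_{i+1}\big)\le C(\omega_{i+1}+\calg_i).
$$
Backward induction yields $\sum_ir_i\le NC^{N+1}\calg(u)$.

For $C_*$ large enough $NC^{N+1}\le C_T$, which proves (ii). By (ii), every optimal control and every extremal control equals $\bar u$. This proves (i).

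Finally, (iii) is clear for $t=T$. For $t\in[s_i,s_{i+1})$, the argument above with initial time $t$ shows that $V(t,\cdot)$ is the function $W$ associated with $[t,s_{i+1}]$ and $V_{i+1}$. The restriction of $(\bar X,\bar u,\bar p,\bar q)$ to this interval is the extremal system starting from $\bar X_t$. So (iii) follows from Proposition \ref{short}, after enlarging $C_*$.
\end{proof}

\begin{remark}
The horizon enters (\ref{threshold}) only through $M$. So if $\sup b'<\lambda_1$, and Hypothesis \ref{h-min} holds for the corresponding $M$, one noise serves for all horizons.

If $\sigma$ does not depend on the control, then $\alpha$ does not depend on $q$ and is Lipschitz, by Proposition \ref{alpha}. In that case $\bar u_t=\alpha(\bar X_t,DV(t,\bar X_t))$ is a Lipschitz feedback.
\end{remark}

\begin{remark}
The necessary condition of \cite{FHT1} is
\begin{equation}\label{peng}
\calh(v,X_t,p_t,q_t)-\calh(u_t,X_t,p_t,q_t)+\frac12\sum_j\<P_t\,\delta\sigma_j,\delta\sigma_j\>\ge0,\qquad v\in U,
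\end{equation}
where $\delta\sigma_j=\sigma_j(X_t,v)-\sigma_j(X_t,u_t)$ and $P$ is the second adjoint process. If $\sigma$ does not depend on the control, (\ref{peng}) is extremality. Suppose instead that $U$ is convex, $\sigma$ is affine in the control and $\calh$ is convex in the control. Apply (\ref{peng}) at $u_t+\gamma(v-u_t)$, divide by $\gamma$ and let $\gamma\downarrow0$. The quadratic term disappears, and again $u$ is extremal. In both cases, under the assumptions of Theorem \ref{main}, condition (\ref{peng}) implies optimality.
\end{remark}

\begin{corollary}\label{msa}
In addition to the assumptions of Theorem \ref{main}, let $U$ be a convex subset of a normed space, with $d$ the norm distance, and let $\calh(\cdot,X,p,q)$ be convex whenever $|p|\le M$. Starting from any control $u^{(0)}$, define
$$
u^{(j+1)}=(1-\gamma)u^{(j)}+\gamma\,\alpha(X^{(j)},p^{(j)},q^{(j)}),
$$
where $X^{(j)},p^{(j)},q^{(j)}$ are the state and adjoint processes of $u^{(j)}$. There is $\gamma_0\in(0,1]$, independent of $u^{(0)}$, such that for $0<\gamma\le\gamma_0$
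$$
J(u^{(j)})-J(\bar u)\le\Big(1-\frac\gamma{2C_T}\Big)^j\big(J(u^{(0)})-J(\bar u)\big).
$$
\end{corollary}

\begin{proof}
Take two controls $u,\tilde u$. Sum the identity of Proposition \ref{cost} over the intervals $I_i$, bound $\E\|Z_{s_i}\|^2$ by iterating (\ref{noshift}), and use that $D\Phi$ is Lipschitz. We obtain
$$
J(\tilde u)-J(u)\le\sum_i\calh_{I_i}(\tilde u,u)+c\,\E\int_0^Td(u_t,\tilde u_t)^2dt
$$
with $c$ independent of the controls. For $u=u^{(j)}$ and $\tilde u=u^{(j+1)}$, convexity and Hypothesis \ref{h-min} bound the right side by $(-\gamma+c\gamma^2/\kappa)\,\calg(u^{(j)})$. For small $\gamma$ this is at most $-\frac\gamma2\calg(u^{(j)})$, and we apply Theorem \ref{main}(ii).
\end{proof}

\begin{corollary}\label{weak}
Assume only Hypotheses \ref{h-coeff} and \ref{h-min}, with $\sigma$ independent of the control ($\sigma=0$ is allowed). For $a\in(0,1]$ add to (\ref{state}) the finite sum
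$$
a\sum_{\lambda_j<C_*\mu}e_j\,d\hat\beta^j_t,
$$
where the $\hat\beta^j$ are new independent Brownian motions, and let $J^a$ be the resulting cost. Then the conclusions of Theorem \ref{main} hold for the new problem. If $n\le3$, there is $c$ independent of $a$ such that
$$
|J^a(u)-J(u)|\le c\sqrt a
$$
for every control $u$ progressive for the enlarged filtration.
\end{corollary}

\begin{proof}
The $e_j$ are bounded. The new terms do not change $K,M,\kappa,k,L_0$, and we may take $\epsilon=0$. Hypothesis \ref{h-noise} holds with $\lambda=C_*\mu$. So the theorem applies.

Let $n\le3$. Then $\lambda_j\ge j^{2/3}/c$ by \cite{LiYa}, so $\sum_{\lambda_j<R}\lambda_j^{-1}\le c\sqrt R$. Since $\mu\le ca^{-2}$, the stochastic convolution $Y$ of the new noise satisfies
$$
\E\|Y_t\|^2\le a^2\sum_{\lambda_j<C_*\mu}\frac1{2\lambda_j}\le c\,a .
$$
Let $X^a$ and $X$ be the states of $u$ with and without the new noise. Their mild equations give
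$$
\E\|X^a_t-X_t\|^2\le3\,\E\|Y_t\|^2+3(K^2T+k^2)\int_0^t\E\|X^a_s-X_s\|^2ds .
$$
Thus $\sup_t\E\|X^a_t-X_t\|^2\le c\,a$. The running and final costs are Lipschitz on $H$, and the claim follows.
\end{proof}

\section{Examples}

\begin{example}[Controls]\label{ex-controls}
Let $U$ be a nonempty closed convex subset of $L^2(\calo;\R^r)$ that is bounded in $L^\infty$. This includes distributed controls with pointwise bounds, and controls that are constant in space. Let
$$
b=b^0(x,y)+b^1(x,y)\cdot v(x),\qquad\sigma=\sigma^0(x,y)+\sigma^1(x,y)\,v(x),\qquad l=l^0(x,y)+\kappa|v(x)|^2,
$$
where the functions of $(x,y)$ are bounded together with their first two derivatives in $y$. Conditions 2 and 3 of Hypothesis \ref{h-coeff} hold with $\varrho=|u(x)-v(x)|$, and with $\epsilon$ a bound for $\sigma^1$ and its derivative. The Hamiltonian is $\kappa\|v\|^2$ plus a continuous affine function of $v$. So Hypothesis \ref{h-min} holds for every $M$, and $\alpha$ is a projection onto $U$.
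\end{example}

\begin{example}[Purely multiplicative noise]
Divide $\calo=(0,1)$ into intervals $Q_1,\dots,Q_m$ of length $1/m$, and let $\sigma_j=\sqrt m\,1_{Q_j}(x)\,s(x,y)$. Here $s\ge s_*>0$ is bounded together with its first two derivatives in $y$. This is the piecewise constant approximation of multiplicative space-time white noise.

For $f\in H^1_0(\calo)$ let $f_j$ be the mean of $f$ on $Q_j$ with the weight $s(x,X(x))$. It is a value taken by $f$ on the closure of $Q_j$, and $|\<\sigma_j,f\>|\ge s_*|f_j|/\sqrt m$. Hence
$$
\int_{Q_j}f^2\,dx\le\frac{2f_j^2}m+\frac2{m^2}\int_{Q_j}|\nabla f|^2dx
\le\frac2{s_*^2}\<\sigma_j,f\>^2+\frac2{m^2}\int_{Q_j}|\nabla f|^2dx .
$$
So Hypothesis \ref{h-noise} holds with $a^2=s_*^2/2$ and $\lambda=m^2/2$, while $k^2=O(m)$ and $\epsilon=0$. For fixed $b,l,\Phi$ satisfying the other hypotheses, (\ref{threshold}) holds for all large $m$.
\end{example}

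\begin{example}[The conditions cannot be dropped]\label{ex-sharp}
Let $\calo=(0,1)$, $T=1$, $x_0=0$, $U=[-1,1]$, $\nu\in\{0,1\}$, $L_0>0$, and
$$
b=\nu v\,e_m,\qquad\sigma_j=ae_j\ \ (j<m),\qquad\sigma_m=\epsilon v\,e_m,\qquad
l=\tfrac12v^2,\qquad\Phi(X)=L_0^{-1}\cos(L_0\<X,e_m\>).
$$
The three hypotheses hold with $K=2$, $M=4$, $\kappa=\frac12$ and $\lambda=\lambda_m$. The cost depends on the state only through $y_t=\<X_t,e_m\>$, which solves
$$
dy=(-\lambda y+\nu u)\,dt+\epsilon u\,d\beta^m .
$$
The control $u=0$ has $p=q=0$, so it is extremal. For a deterministic control $v$, with corresponding solution $y$,
$$
J(\pm\gamma v)-J(0)=\frac{\gamma^2}2\Big(\int_0^1v_t^2\,dt-L_0\,\E\,y_1^2\Big)+o(\gamma^2),\qquad\gamma\to0 .
$$
\begin{enumerate}
\item[(a)] Let $\nu=1$, $\epsilon=0$ and $v_t=e^{-\lambda(1-t)}$. Then $y_1=\int_0^1v_t^2dt>1/(3\lambda)$. So $u=0$ is not optimal if $\lambda\le L_0/3$, however large $a$ is.
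\item[(b)] Let $\nu=0$ and $v=1_{[1-r,1]}$. Then $\E\,y_1^2=\epsilon^2r+o(r)$ as $r\to0$. So $u=0$ is not optimal if $L_0\epsilon^2>1$, however large $a$ and $m$ are.
\item[(c)] Let $\nu=1$, $\epsilon=0$, $L_0=1$, and replace $U$ by $\{-1,1\}$, so that Hypothesis \ref{h-min} fails. A control that switches once so as to give $y_1=0$ has $p=q=0$ and is extremal. It maximizes the nonconstant functional $J$, for all $a$ and $m$.
\end{enumerate}
By (a) and (b), both conditions in (\ref{threshold}) have the correct order in $L_0$. We do not know whether $\lambda$ must grow as $a\to0$.
\end{example}

\begin{example}[The cost need not be convex]
Take $m=1$ in case (a), so that there is no noise. Replace $\Phi$ by the Nemytskii cost $\int_\calo L_0^{-1}\cos(L_0X(x))\,dx$, with $L_0=3\lambda_1$. The same expansion holds, so $u=0$ is extremal and $J(\pm\gamma v)<J(0)$ for a small $\gamma$. By Corollary \ref{weak} these strict inequalities persist for $J^a$ when $a$ is small. Thus $J^a$ is not convex, and yet its only extremal is its global minimizer.
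\end{example}

\end{document}
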